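# One Round per Decision: Locally Private Estimation of First-Best Welfare in Multistage Markov Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

For a randomized trial with one treatment decision, a recent paper shows that interaction improves locally private estimation of first-best welfare by at most a constant factor. We show that this fails with two decisions, and we determine how many rounds restore the one-decision rate.

The trial has a fixed number $H\ge2$ of fairly randomized binary decisions, Markov transitions among $d$ strata, uniform stratum marginals, transition probabilities at most $2/d$, and a binary outcome with means in $[1/4,3/4]$. Each of $n$ participants sends one $\varepsilon$-private message, where $0<\varepsilon\le1$. Put $t=n\varepsilon^2$ and $L=\log(ed)$.

With $H$ or more rounds and $t\ge d^2L$, minimax squared error for the value of the optimal regime has order $d^2/(tL)$. This is the one-decision rate, including its logarithm. With one round and $t\ge d^3L^2$, the order is $d^3/(tL)$. With $R<H$ rounds and $t=d^\gamma$, the error vanishes as $d\to\infty$ if $\gamma>2+1/R$, and stays bounded away from zero if $\gamma<2+1/R$. This threshold drops to $2$ at $R=H$, and further rounds do not lower it. Honest interval lengths obey the square roots of these bounds. The lower bounds allow public randomness and arbitrary private messages about the whole trajectory.

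## 1 Introduction

The source paper [S] studies a trial with $d$ uniform strata and one fairly assigned binary treatment. Its Theorem 1 shows that the minimax squared error for first-best welfare under local privacy has order

$$
\rho(t,d)=\begin{cases} d^2/(tL), & t\ge d^2L,\\ \min\{1,[\log(e+d^2L/t)/L]^2\}, & t<d^2L,\end{cases}
$$

and that honest interval length has order $\sqrt{\rho(t,d)}$. The error is smaller than the plug-in error $d^2/t$ by a factor $L$. Moreover, a noninteractive protocol is rate optimal among all sequentially interactive ones.

This paper asks how far these two conclusions extend when participants are randomized several times. The target is then the value of the optimal dynamic treatment regime. In the Markov model of Section 3, the logarithmic gain extends to every fixed horizon $H$. The optimality of noninteractive collection fails for every $H\ge2$.

| Rounds | Threshold exponent $\gamma$ for consistency at $t=d^\gamma$ | Exact order of squared error |
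|---|---|---|
| $R=1$ | $3$ | $d^3/(tL)$ for $t\ge d^3L^2$ |
| $1<R<H$ | $2+1/R$ | not determined here |
| $R\ge H$ | $2$ | $d^2/(tL)$ for $t\ge d^2L$ |

Each of the first $H$ rounds therefore saves a polynomial factor in participants. The conclusion of [S] is the case $H=1$ of the rule that one round per decision is necessary and sufficient.

With $H$ rounds the analyst can run backward induction, asking each group about the continuation value estimated from the previous group. Keeping the logarithm takes more work. A low-bias estimate of a maximum has a large range, and the privacy noise in the next round is proportional to that range. We pass the continuation value backward at several resolutions and recombine them inside each absolute value.

For the converse, we construct trials in which each stage is informative only to an analyst who already knows something about a neighboring stage. Full knowledge moves backward from the outcome by at most one stage per round. At all earlier stages, information grows by a factor of order at most $1+t/d^2$ per round. A moment-matching inequality for random information turns this into a lower bound for the scalar value.

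Section 2 reviews related work, and Sections 3 and 4 give the model, procedures and results. Section 5 discusses interpretation and limitations. The appendices contain the proofs.

## 2 Related work

**Optimal regimes and private reinforcement learning.** Murphy [2003] and Robins [2004] develop estimation of optimal dynamic regimes. Luedtke and van der Laan [2016] treat inference for optimal values in the presence of ties. Under local privacy, Garcelon et al. [2021] and Richard [2026] bound regret in tabular decision processes when the learner adapts across episodes. Our criterion is precision for the optimal value under a limit on rounds. We know of no earlier minimax result for it with more than one decision.

**Nonsmooth functionals.** Approximation and moment matching for the absolute value go back to Lepski et al. [1999] and Cai and Low [2011]. The closest work is [S], which carries both through sequential privatization. Issartel [2026] proves moment-matching lower bounds for additive functionals under noninteractive privacy. These results concern sums of one-coordinate functions, whereas our target nests $H$ absolute values. Our Fourier estimator follows Lepski et al., and telescoping across resolutions is borrowed from multilevel Monte Carlo [Giles, 2008]. Lemma 6 extends Lemma 3 of [S] and uses its elementary-symmetric-polynomial argument.

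**Interaction.** Butucea et al. [2023] and Acharya et al. [2022] separate interactive from noninteractive private estimation. Joseph et al. [2019] obtain exponential separations between consecutive numbers of rounds for pointer chasing, where each user holds an entire input of a communication problem. Our separations are polynomial. They concern a standard causal estimand, and the exponents match for every number of rounds.

Algorithm 2 is a noisy power method [Hardt and Price, 2014]. Lattimore and Hao [2021] prove a $d^2$ versus $d^3$ adaptivity gap for a rank-one bandit. Recursive bounds on information about a hidden direction appear in Simchowitz et al. [2018], Kacham and Woodruff [2023] and Rajaraman et al. [2024]. Lemma 7 adapts this idea to a chain of hidden vectors, using the decoupling inequality of Russo and Zou [2016].

## 3 Multistage trials, local privacy, and welfare

Throughout, $n,d\ge2$, $0<\varepsilon\le1$, and $H\ge2$ is fixed. The constants $c,C,d_0$ and those in $\asymp$ depend only on $H$ unless stated otherwise.

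### 3.1 Trial population and welfare

A record is $O=(X_1,A_1,\dots,X_H,A_H,X_{H+1})$. It contains strata $X_1,\dots,X_H\in[d]$, treatments $A_h\in\{-1,1\}$, and an outcome $X_{H+1}\in\{0,1\}$. The $n$ records are independent and identically distributed.

**Assumption 1** (Fair assignment). Each $A_h$ is a fair sign independent of the past.

**Assumption 2** (Markov transitions). Given the past and $A_h$, the law of $X_{h+1}$ is $P_h(\cdot\mid X_h,A_h)$.

**Assumption 3** (Uniform strata). Each of $X_1,\dots,X_H$ is uniform on $[d]$.

**Assumption 4** (Interior means). $P_H(1\mid x,a)\in[1/4,3/4]$.

**Assumption 5** (Bounded transitions). $P_h(y\mid x,a)\le2/d$ for $h<H$.

Define the baseline and contrast operators

$$
(B_hf)(x)=E[f(X_{h+1})\mid X_h=x],\qquad (D_hf)(x)=E[A_hf(X_{h+1})\mid X_h=x].
$$

Treatment $a$ gives conditional mean $B_hf+aD_hf$. Under sequential randomization and potential-outcome consistency, first-best welfare $V$ is therefore given by

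$$
V_{H+1}(y)=y,\qquad V_h=B_hV_{h+1}+|D_hV_{h+1}|,\qquad V=\frac1d\sum_xV_1(x). \tag{1}
$$

For $H=1$ this is the target of [S]. For $h<H$, the matrix $B_h$ is doubly stochastic and $|D_h|\le B_h$ entrywise, so both have operator norm at most one.

### 3.2 Private collection and statistical criteria

**Definition 1** ($R$-round protocols). Participants are split into $R$ consecutive batches of fixed sizes. Each participant sends one message in a standard Borel space. Its kernel may depend on an independent public seed and on the messages of earlier batches. For every seed and history, the message laws under any two complete records are within a factor $e^\varepsilon$.

One round is the noninteractive class of [S], and $n$ rounds give its sequential class. Adaptively chosen batch sizes can be simulated with $Rn$ participants, so they do not affect our results.

**Definition 2** (Risk and honest length). Over laws satisfying Assumptions 1–5 and $R$-round protocols, $\mathfrak R_R$ is the minimax squared error for $V$. Likewise, $\mathfrak H_R$ is the minimax expected length of intervals that cover $V$ with probability at least $0.90$ under every such law.

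## 4 Minimax precision and attaining procedures

### 4.1 Private messages and the welfare procedures

Fix $T\in\{B_h,D_h\}$, and put $\Xi=1$ or $\Xi=A_h$ accordingly. A group of $m$ participants can estimate $Tf$ in two ways. In both, $f$ must be independent of the group's records and noise.

**Definition 3** (Queries).

- In a *direct query*, each participant releases the vector $(\Xi f(X_{h+1})1\{X_h=x\})_x$ plus independent Laplace noise of scale $2\|f\|_\infty/\varepsilon$. The answer is $d$ times the average. Put $\sigma^2=8d^2/(m\varepsilon^2)$.
- In a *deferred query*, each participant releases the table $(\Xi 1\{X_h=x,X_{h+1}=y\})_{x,y}$ plus independent Laplace noise of scale $2/\varepsilon$. The answer is $d$ times the average table, applied to $f$. Put $\sigma^2=8d^3/(m\varepsilon^2)$.

Both releases are $\varepsilon$-private. A deferred query is noisier, but it can be collected before $f$ is known.

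**Algorithm 1** (Debiased backward induction). Put $m=\lfloor n/(4H)\rfloor$, $\kappa_{H+1}=1$ and $\kappa_h=200\kappa_{h+1}^2$. Let $K$ be the largest integer with $\kappa_14^K\le(\log d)/10$, and put $\delta_k=2^{-k}\sigma$. Set $v_{H+1}^k=V_{H+1}$ for all $k\ge0$. For $h=H,\dots,1$, use four fresh groups of size $m$ as follows.

1. Two groups answer the queries $B_hv_{h+1}^0$ and $D_hv_{h+1}^0$. Call the answers $U_0$ and $W_0$. Let $v_h^0$ be $U_0+|W_0|$ clipped to $[0,1]$. Let $\chi$ be the characteristic function of one coordinate of the Laplace noise in $W_0$, conditioned to have magnitude at most $\sigma L^2$.

2. Put $r_{k,l}=24\kappa_{h+1}2^{k-l}$. For each $1\le l\le K$, the other two groups answer the $B_h$ and $D_h$ queries at $v_{h+1}^l-v_{h+1}^{l-1}$. They do so $r_{K,l}$ times, each time with fresh noise and budget $\varepsilon/L$. Call the answers $U_{l,j}$ and $W_{l,j}$.

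3. For $1\le k\le K$, set $v_h^k=U_0+\sum_{l=1}^kU_{l,1}+G_k$, where, coordinatewise,

$$
G_k=\frac2\pi\int_0^{1/\delta_k}\frac{1-\operatorname{Re}\{e^{i\omega W_0}\Pi_k(\omega)/\chi(\omega)\}}{\omega^2}\,d\omega,\qquad
\Pi_k(\omega)=\prod_{l=1}^k\sum_{j=0}^{r_{k,l}}\frac{(i\omega)^j}{j!}W_{l,1}\cdots W_{l,j}. \tag{2}
$$

Write $\widehat V^k=d^{-1}\sum_xv_1^k(x)$. Output the projection $\widehat V$ of $\widehat V^K$ onto $[\widehat V^0-2\kappa_1\sigma,\widehat V^0+2\kappa_1\sigma]$. If $d<d_0$, run only step 1 and output $\widehat V^0$.

Since $\sum_lr_{K,l}\le L$, each participant's combined message is $\varepsilon$-private. The algorithm takes $H$ rounds with direct queries and one round with deferred queries.

**Algorithm 2** (Learning the transitions in $R$ rounds). For each $h<H$ and $T\in\{B_h,D_h\}$, put

$$
S=\begin{pmatrix}0&T\\T^\top&0\end{pmatrix}.
$$

Two direct queries, one with the roles of $X_h$ and $X_{h+1}$ exchanged, estimate $Sf$. Use fresh groups of size $m=\lceil8d^{2+1/R}L^2/\varepsilon^2\rceil$.

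1. One *run* draws independent uniform sign vectors $f_0,f_0'\in\{-1,1\}^{2d}$. In round $r\le R$ it obtains answers $f_r$ for $Sf_{r-1}$ and $f_r'$ for $Sf_{r-1}'$.

2. The number $f_0^\top Sf_0'$ is $d$ times the mean of a known function of the record bounded by $2$. In round 1, one more group releases that function with Laplace noise of scale $4/\varepsilon$, giving an unbiased estimate $\hat b$. The run returns $\hat b f_Rf_R'^\top$.

3. Perform $n_0=\lfloor n/(4H(4R+1)m)\rfloor$ runs in parallel, and let $\widehat M$ be their symmetrized average. Put $\delta=n_0^{-1/(4R+2)}$ and
$$\varphi(x)=\operatorname{sign}(x)\min\{|x|^{1/(2R+1)},|x|\delta^{-2R}\}.$$
Estimate $T$ by the upper right block of $\varphi(\widehat M)$.

4. In round 1, split the remaining participants equally between direct queries for $B_HV_{H+1}$ and $D_HV_{H+1}$. Evaluate (1) with all these estimates, clipping to $[0,1]$ at each stage.

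### 4.2 Precision as a function of the number of rounds

**Theorem 1** (Multistage private welfare). *Fix $H\ge2$, and let $n,d\ge2$ and $0<\varepsilon\le1$. Under Assumptions 1–5, each statement below holds for $\mathfrak R_R$ and also with $\mathfrak H_R^2$ in its place.*

*(a) (At least one round per decision.) If $R\ge H$ and $t\ge d^2L$, then*
$$\mathfrak R_R\asymp\frac{d^2}{tL}.$$

*(b) (One round.) If $t\ge d^3L^2$, then*
$$\mathfrak R_1\asymp\frac{d^3}{tL}.$$

*(c) (Fewer rounds than decisions.) If $1\le R<H$, then*
$$\mathfrak R_R\le C\left(\frac{d^{2+1/R}L^2}{t}\right)^{1/(2R+1)}.$$
*Conversely, for each $\eta>0$ there is $c(H,\eta)>0$ such that $\mathfrak R_R\ge c(H,\eta)$ whenever $t\le d^{2+1/R-\eta}$.*

**Corollary 1** (Consistency thresholds). *Put $\gamma_R=2+1/R$ for $R<H$ and $\gamma_R=2$ for $R\ge H$. In the setting of Theorem 1, let $d\to\infty$ with $t=d^\gamma$. Then $\mathfrak R_R$ and $\mathfrak H_R$ tend to zero if $\gamma>\gamma_R$, and stay bounded away from zero if $\gamma<\gamma_R$.*

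The need for $H$ rounds does not depend on the bound on transitions.

**Corollary 2** (Unbounded transitions). *Under Assumptions 1–4 alone, all lower bounds above remain valid, $\mathfrak R_H\le Cd^2/t$, and $\mathfrak R_1\le Cd^3/t$. The threshold exponent is thus $3$ for $R=1$, at least $2+1/R$ for $R<H$, and $2$ for $R\ge H$.*

## 5 Interpretation

### 5.1 Welfare reporting

With one decision, [S] bounds the ratio of noninteractive to sequential risk by a constant. With any fixed $H\ge2$, Theorem 1 shows that this ratio has exact order $d$ once $t\ge d^3L^2$. Omitting only the last of the $H$ rounds is also costly. For $2<\gamma<2+1/(H-1)$, the error with $H$ rounds vanishes polynomially, while no protocol with $H-1$ rounds is consistent.

The rounds concern only the reporting of completed records. Treatment assignment is fair and nonadaptive throughout.

### 5.2 Limitations and future work

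For $1<R<H$ we identify the consistency exponent but not the exact risk, and the matching upper bound uses Assumption 5. The exact orders in (a) and (b) are proved only in the stated ranges of $t$. The constants grow very quickly with $H$, and the debiasing steps apply only for very large $d$, so Algorithm 1 establishes a rate and is not tuned for practice. Growing horizons, unknown marginals and repeated access to participants remain open.

# Appendices

## A Private queries and approximation bounds

### A.1 Query errors

Write a query answer as $Tf+e+N$, where $e$ is the centered sampling error and $N$ is the Laplace noise.

**Lemma 1** (Query errors). *Condition on $f$, scaled so that $\|f\|_\infty\le1$.*

*(i) $N$ is independent of the records. Its coordinates are i.i.d. and symmetric, with a known law, variance at most $\sigma^2$, characteristic function at least $e^{-\sigma^2\omega^2/2}$, and $\Pr(|N_x|>\sigma u)\le4e^{-u}$.*

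*(ii) If $m\ge d\ge d_0$, then $\|e\|_\infty\le\sigma d^{-1/3}$ except with probability $d^{-2}$.*

*(iii) For every vector $a$ and $q\ge2$, $\|\langle a,e+N\rangle\|_{L^q}\le Cq\sigma\|a\|_2$.*

*Proof.* Let $\|a\|_2=1$. Then $\langle a,N\rangle$ is a sum of independent Laplace variables with scales $b_j$ satisfying $2\sum b_j^2\le\sigma^2$. Its characteristic function is $\prod(1+b_j^2\omega^2)^{-1}$, and its moment generating function at $1/\sigma$ is $\prod(1-b_j^2/\sigma^2)^{-1}\le2$. This gives (i) and the noise part of (iii).

The variable $\langle a,e\rangle$ is a centered average of $m$ independent terms bounded by $d$. Hoeffding's inequality gives the rest of (iii). Finally, $me_x/d$ is a sum of $m$ independent centered terms bounded by $2$, each of variance at most $1/d$. Bernstein's inequality gives $\Pr(|e_x|>\sigma d^{-1/3})\le2\exp(-cd^{1/6})$, which proves (ii). ∎

**Lemma 2** (Plug-in error). *Under Assumptions 1–4, $\|\widehat V^0-V\|_{L^4}\le C\sigma$.*

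*Proof.* Use the norm $\|f\|=d^{-1/2}\|f\|_2$. Clipping and absolute value are 1-Lipschitz, and $B_h,D_h$ are contractions for $h<H$. Hence $\|v_h^0-V_h\|$ is at most $2\|v_{h+1}^0-V_{h+1}\|$ plus the norms of two query errors. The first term is zero at $h=H$. Apply Lemma 1(iii) and iterate. ∎

### A.2 One absolute value at several resolutions

**Lemma 3** (Multilevel estimate). *Let $k\ge1$ and let $\kappa\ge1$ be an integer. Put $r_{k,l}=24\kappa2^{k-l}$. Suppose that the scalars $W_0,W_{l,j}$ are bounded and independent, and that:*

- *$W_0-q_0$ is symmetric, with variance at most $\sigma^2$ and characteristic function $\chi(\omega)\ge\frac12e^{-\sigma^2\omega^2/2}$ on $[0,1/\delta_k]$;*
- *$EW_{l,j}=q_l$ and $|q_l|\le4\kappa\delta_l$ for $1\le l\le k$.*

*Put $M=\prod_{l=1}^k(1+\max_j|W_{l,j}|/\delta_k)^{r_{k,l}}$. Then the statistic (2) satisfies*

$$
\bigl|EG_k-|q_0+\dots+q_k|\bigr|\le2\delta_k,\qquad \bigl|G_k-|W_0|\bigr|\le4\delta_kMe^{4^k}.
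$$

*Proof.* We use $|q|=\frac2\pi\int_0^\infty(1-\cos\omega q)\,\omega^{-2}d\omega$. The part beyond $1/\delta_k$ is at most $4\delta_k/\pi$. Write $z=\omega\delta_k\in[0,1]$.

Expanding the product gives $|\Pi_k|\le M$ and $|\Pi_k-1-i\omega b|\le Mz^2$, where $b=\sum_lW_{l,1}$ is real and $|b|\le M\delta_k$. Also,

$$
0\le1/\chi-1\le4^ke^{4^k/2}z^2\le e^{4^k}z^2.
$$

Hence $|\Pi_k/\chi-1-i\omega b|\le2Me^{4^k}z^2$. The term $i\omega b$ contributes $\frac2\pi b\int_0^{1/\delta_k}\omega^{-1}\sin(\omega W_0)\,d\omega$ to $G_k$, and this integral has magnitude at most $2$. Adding the three errors proves the second bound. The expansion also shows that the integrand in (2) is bounded, so Fubini's theorem applies.

By independence, $E[e^{i\omega W_0}\Pi_k/\chi]$ equals $e^{i\omega q_0}$ times the product of the Taylor polynomials of degree $r_{k,l}$ of $e^{i\omega q_l}$. With $r=r_{k,l}$, the $l$th remainder is at most

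$$
\left(\frac{e|\omega q_l|}{r+1}\right)^{r+1}\le z^22^{-r-1}.
$$

These bounds sum to at most $z^2/2$. The expectation is therefore within $e^{z^2/2}-1\le z^2$ of $e^{i\omega(q_0+\dots+q_k)}$. Integration gives bias at most $(2+4)\delta_k/\pi\le2\delta_k$. ∎

### A.3 Calibration of the two algorithms

**Lemma 4** (Debiased backward induction). *Under Assumptions 1–5, if $m\ge d\ge d_0$ and $\sigma\le1$, Algorithm 1 satisfies $E(\widehat V-V)^2\le C\sigma^2/L$.*

*Proof.*

**1. Bounded noise.** Couple the algorithm with a version in which every noise coordinate is conditioned on a bound. The bound is $\sigma L^2$ in step 1, and $\sigma L^3\|f\|_\infty$ for a query at $f$ in step 2. By Lemma 1(i), the versions agree except with probability $d^{-2}$.

Conditioning preserves independence and symmetry, and does not increase variance. It changes a characteristic function by at most $8e^{-L^2}$. Since $4^K\le L$, the function $\chi$ meets the condition of Lemma 3. We analyze the conditioned version.

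**2. The invariant.** Put $\Lambda_k=2^{(3k+K)/2}$ for $0\le k\le K$. Then

$$
4^k\le\Lambda_k,\qquad e^{\kappa_1\Lambda_k}\le d^{1/10},\qquad \sum_{l\le k}2^{k-l}\Lambda_l\le4\Lambda_k. \tag{3}
$$

Also $\Lambda_0\ge cL^{1/4}$, so $e^{\Lambda_0}$ exceeds any fixed power of $L$ for large $d$. We show by backward induction that, for $0\le k\le K$,

$$
\|v_h^k\|_\infty\le e^{\kappa_h\Lambda_k},\qquad |\langle\pi,v_h^k-V_h\rangle|\le\kappa_h\delta_k. \tag{4}
$$

Here $\pi$ ranges over the rows of $B_{h-1}$ and $D_{h-1}$, and $\pi$ is uniform when $h=1$. The claim is immediate at $h=H+1$.

**3. Conditional means.** Assume (4) at $h+1$, and write $\kappa=\kappa_{h+1}$. Condition on all data used for later stages and on the records of the four current groups. Every queried function is bounded by $2d^{1/10}$. By Lemma 1(ii), all sampling errors are at most $\delta_K/(K+1)$, except with probability $2(K+1)d^{-2}$.

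Only Laplace noise remains, so the answers are independent across states and repetitions. Repetitions of a query use the same records and thus have the same conditional mean. Fix a state $x$, and call these means $q_0,\dots,q_K$ for the $D_h$ queries. By (4),

$$
|q_l|\le4\kappa\delta_l\quad(l\ge1),\qquad |q_0+\dots+q_k-D_hV_{h+1}(x)|\le2\kappa\delta_k.
$$

The same bounds hold for $B_h$. Lemma 3 gives

$$
|Ev_h^k(x)-V_h(x)|\le6\kappa\delta_k. \tag{5}
$$

For $k=0$, (5) follows from the Lipschitz property of absolute value and clipping.

**4. Ranges.** For large $d$,

$$
1+|W_{l,j}|/\delta_k\le1+2^K(4\kappa+2L^3e^{\kappa\Lambda_l})\le e^{2\kappa\Lambda_l},
$$

and likewise for $U_{l,j}$. By (3), the quantity $M$ in Lemma 3 is at most $e^{192\kappa^2\Lambda_k}$. The answers $U_0$ and $W_0$ are within $(2\kappa+L^2)\sigma$ of $B_hV_{h+1}$ and $D_hV_{h+1}$. Consequently,

$$
|v_h^k(x)-V_h(x)|\le\sigma e^{199\kappa^2\Lambda_k}\le\sigma d^{1/10}. \tag{6}
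$$

Since $\sigma\le1$, this proves the first part of (4).

**5. Averaging.** Assumption 5 gives $\|\pi\|_2^2\le2/d$. By (6) and Hoeffding's inequality, $\langle\pi,v_h^k\rangle$ is within $\delta_K$ of its conditional mean, except with probability $2\exp(-cd^{4/5}/L)$. Together with (5), $\|\pi\|_1\le1$ and a union bound, this completes the induction.

Thus, except with probability $1/d$, we have $\widehat V=\widehat V^K$ and $|\widehat V-V|\le\kappa_1\delta_K\le C\sigma/\sqrt L$. The projection, Lemma 2 and Cauchy–Schwarz bound the contribution of the exceptional event by $C\sigma^2d^{-1/2}$. ∎

**Lemma 5** (Transition learning). *Under Assumptions 1–5, if $R<H$ and $n_0\ge1$, Algorithm 2 has squared error at most $Cn_0^{-1/(2R+1)}$.*

*Proof.* We have $\|S\|_{\rm op}\le1$, and each row of $S$ has Euclidean norm at most $\sqrt{2/d}$. The same row bound holds for $S^j$ with $j\ge1$. The group size gives $L\sigma\le d^{-1/(2R)}$.

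Write $f_r=S^rf_0+\sum_{j=1}^rS^{r-j}e_j$, where $e_j$ is now the full query error in round $j$. Let $a_r$ be the $L^6$ norm of $\|f_r\|_\infty$, so $a_0=1$. Apply Khintchine's inequality and Lemma 1(iii), conditionally on the past, with $q=6L$ to control maxima over coordinates. This gives

$$
a_r\le CL\sigma a_{r-1}+\frac{CL}{\sqrt d}\Bigl(1+\sum_{j=1}^{r-1}\sigma a_{j-1}\Bigr).
$$

By induction, $a_r\le Cd^{-r/(2R)}$ for $r\le R-1$. Taking $q=6$ and summing squared coordinate norms gives

$$
\bigl\|\,\|f_R\|_2\bigr\|_{L^6}\le C\Bigl(1+\sum_{j=1}^{R-1}\sigma a_{j-1}+\sqrt d\,\sigma a_{R-1}\Bigr)\le C.
$$

Since $\|S\|_F\le2$, Khintchine's inequality also gives $\|\hat b\|_{L^6}\le C(1+\sigma)\le C$.

Given $f_0$ and $f_0'$, the three factors $\hat b,f_R,f_R'$ are independent, with means $f_0^\top Sf_0'$, $S^Rf_0$ and $S^Rf_0'$. Hence $E[\hat bf_Rf_R'^\top]=S^{2R+1}$. Hölder's inequality yields $E\|\widehat M-S^{2R+1}\|_F^2\le C/n_0$.

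For symmetric matrices $M,M'$ with orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\lambda_j',u_j')$,

$$
\|\varphi(M)-\varphi(M')\|_F^2=\sum_{i,j}(\varphi(\lambda_i)-\varphi(\lambda_j'))^2\langle u_i,u_j'\rangle^2\le\delta^{-4R}\|M-M'\|_F^2,
$$

because $\varphi$ is $\delta^{-2R}$-Lipschitz. Also $|\varphi(\lambda^{2R+1})-\lambda|\le\delta$. Therefore

$$
E\|\varphi(\widehat M)-S\|_{\rm op}^2\le2\delta^2+C\delta^{-4R}/n_0\le C\delta^2.
$$

Apply the recursion of Lemma 2, with these operator errors in place of the query errors for $h<H$. The last stage contributes at most $Cd^2/t\le C/n_0$. ∎

## B Sequential contraction and decision lower bounds

All priors below are independent of the public seed. We condition on the seed and average the resulting bounds over it.

### B.1 Moment matching with random information

We use the following classical fact; see [S, Theorem 7] and Bernstein's bound in Cai and Low [2011, Section 3.1]. For each $k\ge2$ and $\alpha>0$, there are symmetric laws $\nu_0,\nu_1$ on $[-\alpha,\alpha]$ whose moments of order less than $k$ agree, and for which

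$$
\int|s|\,d\nu_1-\int|s|\,d\nu_0\ge c\alpha/k. \tag{7}
$$

**Lemma 6** (Contraction). *Let $s\in[-\alpha,\alpha]^d$. Suppose an experiment first reveals independent vectors $\Gamma_x\sim\mathcal N(s_xb_x,I)$ with $\|b_x\|_2^2\le J$. It then reveals $n$ messages whose conditional densities $p_i$, relative to kernels $Q_i^0$ free of $s$, are positive and affine in $s$. Suppose that on every path, for all $s$ and $x$,*

$$
\sum_i\int\frac{(\partial_{s_x}p_i)^2}{p_i}\,dQ_i^0\le J.
$$

*Then the mixtures under $\nu_0^{\otimes d}$ and $\nu_1^{\otimes d}$ are within $d(4e\alpha^2J/k)^{k/2}$ in total variation.*

*Proof.* Fix $s$, $x$ and $\Gamma$. The scores $\xi_i=\partial_{s_x}p_i/p_i$ are martingale differences whose conditional variances $v_i$ sum to at most $J$. Let $e_{l,i}$ be the elementary symmetric polynomial of degree $l$ in $\xi_1,\dots,\xi_i$. Then

$$
\partial_{s_x}^j\prod_ip_i=j!\,e_{j,n}\prod_ip_i,\qquad E[e_{l,i}^2\mid\text{past}]=e_{l,i-1}^2+v_ie_{l-1,i-1}^2.
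$$

Since $y^a+avy^{a-1}\le(y+v)^a$ for $y,v\ge0$ and integers $a\ge1$, the process

$$
\sum_{l=0}^je_{l,i}^2\,\frac{(J-v_1-\dots-v_i)^{j-l}}{(j-l)!}
$$

is a supermartingale. Thus $Ee_{j,n}^2\le J^j/j!$, and the $j$th derivative of the message density has $L^1$ norm at most $\sqrt{j!}\,J^{j/2}$.

The Gaussian density obeys the same bound, because the $j$th Hermite polynomial has second moment $j!$. By Leibniz's rule, the $k$th derivative of the joint density has $L^1$ norm at most $\sqrt{k!}\,(4J)^{k/2}$.

Now replace $\nu_0$ by $\nu_1$ one coordinate at a time. The Taylor terms of degree below $k$ cancel, so each replacement costs at most $\alpha^k(4J)^{k/2}/\sqrt{k!}$ in total variation. Use $k!\ge(k/e)^k$. ∎

### B.2 A family of multistage trials

Split $[d]$ into $d'=\lfloor d/2\rfloor$ pairs, with at most one state left over. For $2\le h\le H$, draw *layer* $\zeta_h$ as follows. In each pair, independently, choose one state uniformly and call it responsive, and draw a fair sign. Define:

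- $w_h=1$ at the responsive state and $w_h=-1$ at its partner;
- $u_h$ equal to the sign at the responsive state and $u_h=0$ at its partner.

Both functions vanish at a leftover state. Their entries have mean zero, $\sum_xw_h(x)=0$, and $w_hu_h=u_h$.

Layer $\zeta_1$ is $u_1=s$, drawn from $\nu_0^{\otimes d}$ or $\nu_1^{\otimes d}$ with $\alpha\le1$. The layers are independent. Put $w_{H+1}(y)=2y-1$. Relative to the uniform law on records, define the density

$$
\prod_{h=1}^HF_h,\qquad F_h=1+\tfrac12a_hu_h(x_h)w_{h+1}(x_{h+1}). \tag{8}
$$

Assumptions 1–5 hold. The better treatment at a responsive state moves the participant toward responsive states at the next stage.

Here $V_H=\frac12+\frac14|u_H|$. By (1) and induction, $V_h=b_h+c_h|u_h|$ with deterministic $b_h$ and $c_h=c_{h+1}d'/(2d)$. Thus

$$
V=b_1+\frac{c_1}d\sum_x|s_x|,\qquad c_1\ge6^{-H}. \tag{9}
$$

Let $Q_i^0$ be participant $i$'s message law for a uniform record, given the history. By privacy, the law under record $o$ has density $1+\psi_i(z,o)$ relative to $Q_i^0$, with $|\psi_i|\le2\varepsilon$. Jointly measurable versions exist by [S, Theorem 8]. Writing $E_0$ for the uniform average over records, the message density under (8) is

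$$
p_i(z)=1+E_0\Bigl[\psi_i(z,O)\prod_hF_h\Bigr]\ge2^{-H}. \tag{10}
$$

It is affine in $s$. Define $J_x=2^H\sum_i\int(\partial_{s_x}p_i)^2\,dQ_i^0$.

**Lemma 7** (Information before round $H$). *Put $g=t/d^2$. For every $R$-round protocol with $R<H$, and under either prior,*

$$
E\max_xJ_x\le\frac{Cg}d\bigl(L+(1+g)^{R-1}\bigr).
$$

*Proof.*

**1. Decoupling.** Call $\sum_x\{a(x)w_h(x)+a'(x)u_h(x)\}$ a *form in layer $h$* if all coefficients are at most $C\varepsilon/d^2$ in magnitude. For $h=1$, omit the $w$ term. With fixed coefficients, a form $\ell$ is a sum of independent bounded centered terms. It is therefore sub-Gaussian with variance proxy $v=C\varepsilon^2/d^3$, and $Ee^{\ell^2/(4v)}\le\sqrt2$.

Let $\mathcal W$ be a random element that determines a probability law $Q^0$. Let $\ell_1,\dots,\ell_M$ be forms in layer $h$ whose coefficients are functions of $(\mathcal W,z)$. If $\mathcal W$ were independent of $\zeta_h$, Jensen's inequality would give

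$$
E\exp\Bigl(\max_j\int\ell_j^2\,dQ^0/(4v)\Bigr)\le\sqrt2M.
$$

The Donsker–Varadhan inequality then gives, in general,

$$
E\max_j\int\ell_j^2\,dQ^0\le C\varepsilon^2d^{-3}\bigl(I(\zeta_h;\mathcal W)+\log(2M)\bigr). \tag{11}
$$

**2. Resampling one component.** Let $Z^r$ denote the messages of the first $r$ rounds, and let $\zeta_{-h}$ denote the other layers. Put

$$
I_{h,r}=I(\zeta_h;Z^r\mid\zeta_{-h})=I(\zeta_h;Z^r,\zeta_{-h}).
$$

A layer has at most $d$ independent components: its pairs, or its coordinates when $h=1$. By the chain rule and independence, $I_{h,r}$ is at most the sum, over components, of the information about that component given all other components.

Resample one component, and use primes for the resulting quantities. By convexity, its term is at most the expected Kullback–Leibler divergence between the two laws of $Z^r$. By the chain rule for divergence, the chi-square bound and (10), this is at most

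$$
2^H\sum_{i\text{ in rounds}\le r}E\int(p_i-p_i')^2\,dQ_i^0. \tag{12}
$$

Histories in (12) are generated under the original layers.

**3. Only neighboring layers matter.** Let $h\le H-1$, and put $F_0=1$. Resampling changes only $F_{h-1}$ and $F_h$, and only when $x_h$ lies in the resampled component. Write

$$
F_{h-1}F_h-F_{h-1}'F_h'=(F_{h-1}-F_{h-1}')F_h+F_{h-1}'(F_h-F_h').
$$

After multiplication by the remaining factors, the second term depends on layer $h+1$ only through

$$
w_{h+1}F_{h+1}=w_{h+1}+\tfrac12a_{h+1}u_{h+1}w_{h+2}.
$$

The first term vanishes if $h=1$. It depends on layer $h-1$ only through $u_1$ if $h=2$, and otherwise only through

$$
u_{h-1}F_{h-2}=u_{h-1}(1+\tfrac12a_{h-2}u_{h-2}).
$$

Under $E_0$, specifying the component at stage $h$ and one state at a neighboring stage has probability at most $2/d^2$. By (10), $p_i-p_i'$ is thus the sum of a form in layer $h+1$ and a form in layer $h-1$. The coefficients of each depend on $z$, $Z^{r-1}$, the other layers and the independent resampled value.

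Apply (11) with $M=1$ to (12), and sum over components. With $I_{0,r}=0$, this gives

$$
I_{h,r}\le Cg\,(1+I_{h-1,r-1}+I_{h+1,r-1})\qquad(1\le h\le H-1).
$$

Since $I_{h,0}=0$, induction on $r$ yields $I_{h,r}\le C(1+g)^r$ whenever $h+r\le H$.

**4. Conclusion.** By the same calculation, each $\partial_{s_x}p_i$ is a form in layer 2. Its coefficients depend on $z$, $Z^{R-1}$ and layers $3,\dots,H$. Since $2+(R-1)\le H$, we have $I_{2,R-1}\le C(1+g)^{R-1}$. Apply (11) with $M=d$ and sum over participants. ∎

### B.3 Removing a logarithm for one round

The term $L$ in Lemma 7 allows for a few strata whose queries align with layer 2 by chance. To obtain the exact one-round rate, we add Gaussian nuisance parameters that absorb this alignment. The next lemma bounds the required shift.

**Lemma 8** (Reweighting). *Let $\phi_1,\dots,\phi_{d'}$ be independent centered vectors in a Hilbert space. Suppose that each is a function of a uniform variable on four points, and that $\|\phi_j\|\le\beta$. If $d\ge d_0$, then with probability at least $1-d^{-2}$ there is $\lambda\in\mathbb R^{d'}$ such that*

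$$
\Bigl\|\sum_j\lambda_j\phi_j\Bigr\|^2\le112\beta^2d,\qquad \|\lambda-\mathbf 1\|_2^2\le112L.
$$

*Proof.* Work in the finite-dimensional span of all possible values. Put $Y=\sum_j\phi_j$, $\widehat\Sigma=\sum_j\phi_j\phi_j^\top$, $\Sigma=E\widehat\Sigma$ and $\mu=\beta^2d/L$.

We have $E\|\widehat\Sigma-\Sigma\|_F\le\beta^2\sqrt d$. The bounded-differences inequality gives $\|\widehat\Sigma-\Sigma\|_F\le\mu/2$, except with probability $e^{-cd/L^2}$. On this event, the ridge regression identity gives

$$
\min_\lambda\Bigl\{\Bigl\|\sum_j\lambda_j\phi_j\Bigr\|^2+\mu\|\lambda-\mathbf 1\|_2^2\Bigr\}=\mu Y^\top(\widehat\Sigma+\mu I)^{-1}Y\le2\|X\|^2,
$$

where $X=\sqrt\mu\,(\Sigma+\mu I)^{-1/2}Y$. The covariance $M$ of $X$ has operator norm at most $\mu$ and trace at most $\beta^2d$.

On four equally likely points, the largest square is at most four times the mean square. Hoeffding's lemma therefore gives $Ee^{\langle a,X\rangle}\le e^{2a^\top Ma}$. Averaging over $a\sim\mathcal N(0,I/(8\mu))$, as in Hsu et al. [2012], yields

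$$
Ee^{\|X\|^2/(16\mu)}\le\det\bigl(I-M/(2\mu)\bigr)^{-1/2}\le e^{\operatorname{tr}M/(2\mu)}.
$$

Hence $\|X\|^2\le8\operatorname{tr}M+48\mu L\le56\beta^2d$, except with probability $e^{-3L}$. The ridge minimizer has both required properties. ∎

### B.4 From separation to decision bounds

The following is the argument of [S, Lemma 4], which does not depend on the trial model.

**Lemma 9** (Separated mixtures). *Suppose two priors each put mass at least $0.99$ on laws with $V$ within $\Delta/8$ of $v_0$ and $v_0+\Delta$, respectively. Suppose their seed–transcript mixtures are within $0.1$ in total variation. Then every estimator has worst-case squared error at least $c\Delta^2$, and every honest interval has worst-case expected length at least $c\Delta$.*

*Proof.* Threshold the estimator at the midpoint. The two testing errors sum to at least $0.9$. Under one prior, the estimation error is therefore at least $3\Delta/8$ with probability at least $0.44$.

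Under the first mixture, an honest interval meets the two neighborhoods with probabilities at least $0.89$ and $0.79$. Its length is thus at least $3\Delta/4$ with probability at least $0.68$. ∎

## C Proofs of the main results

*Proof of Theorem 1.*

**1. Upper bounds.** Apply Lemma 4 with direct queries for (a) and deferred queries for (b). In the stated ranges, $m\ge d$ and $\sigma\le1$ once $d\ge d_0$. For $d<d_0$, use Lemma 2. Lemma 5 gives the upper bound in (c). If there are too few participants to form the groups, the claimed bound exceeds a constant and is trivial.

If an estimator has risk at most $r$, the interval of radius $\sqrt{10r}$ around it is honest by Markov's inequality. This gives all the upper bounds on length.

**2. The lower bound in (a).** Take $P_h(y\mid x,a)=1/d$ for all $h<H$. The early part of the record is then independent noise that a participant can simulate, and $V$ is the one-decision welfare of the last stage. The lower bounds of [S, Theorem 1] for sequential protocols give, for all $R$ and $t$,

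$$
\mathfrak R_R\ge c\rho(t,d),\qquad \mathfrak H_R^2\ge c\rho(t,d). \tag{13}
$$

This proves (a). It also proves the lower bounds in (b) and (c) for bounded $d$. Below, $o(1)$ refers to $d\to\infty$, uniformly over the admissible $n$, $\varepsilon$ and protocols.

**3. The lower bound in (c).** We may assume $\eta\le1/R$. Use the family (8) with $\alpha=1$ and $k=\lceil8/\eta\rceil$, and put $J=d^{-\eta/2}$. Since $g\le d^{1/R-\eta}$, Lemma 7 gives $E\max_xJ_x\le CLd^{-\eta}$. Hence $\Pr(\max_xJ_x>J)=o(1)$ under both priors.

Reveal layers $2,\dots,H$ to the tester, though not to the protocol. Given these layers, the $i$th term of each $J_x$ is determined by the history before participant $i$. Modify the experiment as follows: starting from the first participant at whom some running sum would exceed $J$, draw every message from $Q_i^0$.

The original and modified densities agree on $\{\max_xJ_x\le J\}$, so each mixture changes by $o(1)$ in total variation. Lemma 6, with $b_x=0$, puts the modified mixtures within

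$$
d\,(4ed^{-\eta/2}/k)^{k/2}=o(1).
$$

By (7), (9) and Chebyshev's inequality, $V$ concentrates around two values separated by at least $c/k$. Lemma 9 proves (c).

**4. The prior for (b).** Put $\varsigma=d^{3/2}/\sqrt t\le1/L$. Take $k=\lceil L\rceil$, $\tau=\varsigma\sqrt L/20$ and $\alpha=a\varsigma\sqrt L$, where $a>0$ is a small constant chosen below.

Let $G_{x,j}$ be independent standard Gaussians, indexed by states $x$ and pairs $j$, and put $\theta_{x,j}=s_x+\tau G_{x,j}$. In $F_1$, replace $u_1(x_1)$ by $\theta_{x_1,j}$, where $j$ is the pair containing $x_2$. The law belongs to the model whenever $\max|\theta_{x,j}|\le1$. Otherwise, use $\theta=0$.

With probability $1-o(1)$ we have $\max|G_{x,j}|\le3\sqrt L$, and so $\tau\max|G_{x,j}|\le3/20$. On this event $\theta$ is admissible, and (9) becomes

$$
V=b_1+\frac{c_1}d\sum_x|s_x+\tau\bar G_x|,
$$

where $\bar G_x$ is the average over pairs. The Gaussian terms and the sampling fluctuation of $s$ change $V$ by $O_P((\tau+\alpha)/\sqrt d)$. This is negligible compared with the separation from (7), which is at least $c\alpha/k\asymp\varsigma/\sqrt L$.

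**5. Contraction for (b).** With one round, the kernels do not depend on the history. Define

$$
\phi_{x,j}=(\partial p_i/\partial\theta_{x,j})_{i\le n}\in\bigoplus_iL^2(Q_i^0).
$$

Condition on layers $3,\dots,H$. By (10), $\phi_{x,j}$ is linear in the values of $(w_2,u_2)$ on pair $j$, is free of $\theta$, and has squared norm at most $\beta^2=Ct/d^4$. Lemma 8 and a union bound give, with probability $1-o(1)$, vectors $\lambda_x$ for all $x$ such that

$$
\Bigl\|\sum_j\lambda_{x,j}\phi_{x,j}\Bigr\|^2\le C\varsigma^{-2},\qquad \|\lambda_x-\mathbf 1\|_2^2\le112L.
$$

These vectors depend only on the seed and on layers $2,\dots,H$. Reveal those layers to the tester, together with

$$
\Gamma_x=G_x+s_x(\mathbf 1-\lambda_x)/\tau.
$$

Then $\theta_x=s_x\lambda_x+\tau\Gamma_x$, and $\Gamma_x\sim\mathcal N(s_xb_x,I)$ with $\|b_x\|_2^2\le112L/\tau^2\le C\varsigma^{-2}$.

Since $\varsigma L\le1$, a small $a$ ensures $\alpha(1+\sqrt{112L})\le1/4$. Then $\tau\max|\Gamma_{x,j}|\le1/2$ with probability $1-o(1)$. On that event, $s_x\lambda_x+\tau\Gamma_x$ is admissible for every $s\in[-\alpha,\alpha]^d$. If the event fails, draw all messages from $Q_i^0$. If some $\lambda_x$ is unavailable, do the same and take $b_x=0$. These changes alter each seed–transcript mixture by $o(1)$.

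Given $\Gamma$, the message densities are affine in $s$. Their information sum for $s_x$ is at most $2^H\|\sum_j\lambda_{x,j}\phi_{x,j}\|^2\le C\varsigma^{-2}$. Lemma 6 therefore applies with $J=C\varsigma^{-2}$, where $C$ does not depend on $a$. It bounds the total variation by $d(Ca^2)^{k/2}$, which is $o(1)$ for small $a$. Lemma 9, with $\Delta\ge c\varsigma/\sqrt L$, proves (b). ∎

*Proof of Corollary 1.* For $R<H$, apply Theorem 1(c). For $R\ge H$ and $\gamma>2$, apply Theorem 1(a). For $\gamma<2$, the rate $\rho(d^\gamma,d)$ is bounded away from zero, and (13) applies. ∎

*Proof of Corollary 2.* Enlarging the model preserves lower bounds. Lemma 2 does not use Assumption 5, and it gives the two upper bounds with direct and deferred queries, respectively. ∎

## References

[S] The source manuscript, on finite-resource minimax estimation and honest intervals for first-best welfare under local differential privacy.

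J. Acharya, C. Canonne, Z. Sun and H. Tyagi (2022). The role of interactivity in structured estimation. arXiv:2203.06870.

C. Butucea, A. Rohde and L. Steinberger (2023). Interactive versus non-interactive locally differentially private estimation: two elbows for the quadratic functional. *Annals of Statistics* 51.

T. Cai and M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

E. Garcelon, V. Perchet, C. Pike-Burke and M. Pirotta (2021). Local differential privacy for regret minimization in reinforcement learning. arXiv:2010.07778.

M. Giles (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56.

M. Hardt and E. Price (2014). The noisy power method: a meta algorithm with applications. *NeurIPS*.

D. Hsu, S. Kakade and T. Zhang (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* 17.

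Y. Issartel (2026). Functional estimation under local differential privacy: general lower bounds and applications to entropy and power sums. arXiv:2611.25063.

M. Joseph, J. Mao and A. Roth (2019). Exponential separations in local differential privacy. arXiv:1907.00813.

P. Kacham and D. Woodruff (2023). Lower bounds on adaptive sensing for matrix recovery. *NeurIPS*.

T. Lattimore and B. Hao (2021). Bandit phase retrieval. arXiv:2106.01660.

O. Lepski, A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

A. Luedtke and M. van der Laan (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44.

S. Murphy (2003). Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society B* 65.

N. Rajaraman, Y. Han, J. Jiao and K. Ramchandran (2024). Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Annals of Statistics* 52.

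H. Richard (2026). Improved regret bounds in tabular RL under local differential privacy. arXiv:2611.03026.

J. Robins (2004). Optimal structural nested models for optimal sequential decisions. *Proceedings of the Second Seattle Symposium in Biostatistics*.

D. Russo and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

M. Simchowitz, A. El Alaoui and B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
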